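# BOOTSTRAP CHOICE OF ALL THE WEIGHTS OF AN L-ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the center of a symmetric distribution is estimated by a linear combination of all $n$ order statistics. The weights are symmetric, sum to one, and are otherwise chosen freely to minimize the exact bootstrap mean squared error. We determine the outcome under smoothness and tail conditions on the error density $f$ which hold for the normal, logistic, double exponential and Student laws. The bootstrap overfits: its minimized risk is asymptotic to an explicit multiple of $(\log n/n)^{3/2}$. The chosen estimator is nevertheless asymptotically normal at rate $n^{1/2}$. Its influence function is that of the L-estimator with weight function proportional to $f^2(F^{-1}(u))/\{u(1-u)\}^{3/2}$. Within the class considered, it is efficient for exactly one scale family, and its asymptotic efficiency is never below 0.98 relative to the sample mean or below 0.94 relative to the Hodges–Lehmann estimator.

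*Key words and phrases*: Adaptive estimation, bootstrap, L-estimator, overfitting, relative efficiency, spacings.

## 1. Introduction

Léger and Romano (1990) studied estimators selected by minimizing a bootstrap estimate of risk. They showed that the selection is asymptotically optimal when the bootstrap is consistent uniformly over the candidates. One application is to linear combinations of a fixed number of estimators, and at the end of their Example 4 they suggest combining order statistics in this way. A sample has $n$ order statistics, however. This paper asks what the bootstrap chooses when it is offered all of them.

Let $X_1,\dots,X_n$ be a sample from $F(\cdot-\theta)$, where $F$ is unknown, symmetric about zero, and has density $f$. Call $\beta\in\mathbf R^n$ symmetric if $\beta_i=\beta_{n+1-i}$, and put

$$T_{n,\beta}=\sum_{i=1}^n\beta_iX_{(i)},\qquad \hat R_n(\beta)=E^*\Big\{\sum_{i=1}^n\beta_i(X^*_{(i)}-X_{(i)})\Big\}^2. \tag{1.1}$$

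Stars refer to a sample of size $n$ from the empirical distribution. Let $\hat\beta$ minimize $\hat R_n$ over symmetric $\beta$ with $\sum\beta_i=1$, and let $\hat T_n=T_{n,\hat\beta}$. This is a bootstrap version of the best linear estimator of Lloyd (1952). It involves no bandwidth, trimming proportion or sample splitting.

One might expect $\hat T_n$ to be efficient, since the candidates include efficient estimators for regular densities. One might also expect it to be useless, since about $n/2$ parameters are fitted to $n$ observations. Both expectations are wrong in general. Under Assumption A below, the minimized risk is too small by a factor of order $n^{1/2}(\log n)^{-3/2}$. Yet the weights converge, in a weak sense, to

$$J(u)=\frac1D\,\frac{f^2(F^{-1}(u))}{\{u(1-u)\}^{3/2}},\qquad D=\int_0^1\frac{f^2(F^{-1}(u))}{\{u(1-u)\}^{3/2}}\,du, \tag{1.2}$$

and $\hat T_n$ has the influence function belonging to $J$. This limit is in general not the optimal weight function. It is determined by the cost of fitting the noise in the spacings of the data, and it turns out to be a good weight function nonetheless.

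Data-based weights for order statistics go back to Jaeckel (1971), Takeuchi (1971), Johns (1974) and Sacks (1975). These authors use a restricted family of weights, order statistics of subsamples, or only some of the order statistics. Wang and Gao (2026) attain optimal rates for symmetric log-concave densities with convex weights on $O(\log n)$ order statistics, computed from held-out data. Lavancier and Rochet (2016) give a general oracle bound for estimated combinations. It yields optimality when the estimated risk is uniformly accurate in ratio, which fails here. The closest procedure is the two-stage estimator of Hutson (2022), built from the exact bootstrap covariance matrix of the order statistics (see Hutson and Ernst (2000)). We know of no earlier limit theory for an unrestricted bootstrap choice of all the weights.

Related effects occur elsewhere. Estimated minimum variance portfolios understate their risk by a constant factor when the dimension is proportional to the sample size (El Karoui (2010)), and overfitting can be harmless in linear regression (Bartlett *et al.* (2020)).

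Section 2 states the main theorem and reduces it to a projection problem. Sections 3 and 4 solve that problem. Their strategy, matching primal and dual bounds with rapidly oscillating trial functions, is borrowed from homogenization theory (see Jikov *et al.* (1994)). Efficiency bounds and examples are given in Section 5.

## 2. Formulation and main result

Write $Q=F^{-1}$, $q=Q'=1/f(Q)$ and $v(u)=u(1-u)$. The letters $c$ and $C$ denote positive constants which may depend on $F$.

**ASSUMPTION A.** $F$ is symmetric about zero, and $q$ exists and is positive and continuous on $(0,1)$. On $(0,1/2)$ it is twice differentiable and, for some $\alpha>1/4$,

$$u|q'(u)|+u^2|q''(u)|\le Cq(u),\qquad 1/q(u)\le Cu^\alpha .$$

The first inequality is of the kind used by Csörgő and Révész (1978). The second makes $D$ and $\int qJv^{1/2}$ finite. No moments are required. The assumption holds for the normal, logistic, double exponential, triangular and all Student laws. It fails for the uniform law, for which $D=\infty$.

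Put $\phi(u)=\int_{1/2}^uqJ$ and $\sigma_*^2=\int_0^1\phi^2$. This is finite by Minkowski's inequality.

**THEOREM 2.1.** *Under Assumption* A, *$\hat\beta$ exists and is unique almost surely for $n\ge2$, and the following hold.*

(i) *$(n/\log n)^{3/2}\hat R_n(\hat\beta)\to4/(3D)$ in probability.*

(ii) *For each Lipschitz function $g$ on $[0,1]$, $\sum_i\hat\beta_i\,g(i/(n+1))\to\int gJ$ in probability.*

(iii) *We have*

$$n^{1/2}(\hat T_n-\theta)=n^{-1/2}\sum_{j=1}^n\phi\{F(X_j-\theta)\}+o_p(1).$$

*In particular, the law of $n^{1/2}(\hat T_n-\theta)$ tends weakly to $N(0,\sigma_*^2)$.*

The proof is completed at the end of Section 4. Take $\theta=0$, and write

$$u_i=\frac i{n+1},\quad t_k=\frac kn,\quad i'=n+1-i,\quad m_i=\min(i,i'),\quad\nabla c_i=c_{i+1}-c_i .$$

Represent the data as $X_{(i)}=Q(V_i)$, where $V_i=S^{-1}\sum_{k<i}(1+\xi_k)$, the variables $1+\xi_0,\dots,1+\xi_n$ are independent standard exponentials, and $S$ is their sum. Put

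$$s_k=X_{(k+1)}-X_{(k)},\qquad \xi_k^\pm=(\xi_k\pm\xi_{n-k})/2 .$$

Let $U_1<\dots<U_n$ be uniform order statistics independent of the data, with $U_0=0$ and $U_{n+1}=1$. Let $P_i$ and $p_i$ be the distribution function and density of $U_i$, and let $N_k=\#\{1\le i\le n:U_i\le t_k\}$. We may take

$$X^*_{(i)}=X_{(\lceil nU_i\rceil)}=X_{(1)}+\sum_{k=1}^{n-1}s_k1\{U_i>t_k\}. \tag{2.1}$$

With the data held fixed, consider the Hilbert space of functions of $(U_i)$ with inner product $\langle Y,Y'\rangle=E^*YY'$. Put $Z_\beta=\sum\beta_i(X^*_{(i)}-X_{(i)})$. Let $\mathcal S$ be the subspace of all $Z_\beta$ with $\beta$ symmetric, and let $\Pi$ be the projection onto $\mathcal S$.

Say that $Y$ *represents* $c\in\mathbf R^n$ if $\langle Y,Z_\beta\rangle=\sum\beta_ic_i$ for every symmetric $\beta$. This depends on $c$ only through $(c_i+c_{i'})/2$. Lemma 3.2 shows that every $c$ has a representer, so $\beta\mapsto Z_\beta$ is injective on symmetric vectors.

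If $Y_1$ represents $(1,\dots,1)$, the constraint $\sum\beta_i=1$ reads $\langle\Pi Y_1,Z_\beta\rangle=1$. By the Cauchy–Schwarz inequality, the minimizer is unique and satisfies $Z_{\hat\beta}=\Pi Y_1/\|\Pi Y_1\|^2$. Hence, whenever $Y$ represents $c$,

$$\hat R_n(\hat\beta)=\|\Pi Y_1\|^{-2},\qquad \sum_i\hat\beta_ic_i=\frac{\langle Y,Y_1\rangle-\langle Y-\Pi Y,Y_1-\Pi Y_1\rangle}{\|\Pi Y_1\|^2}. \tag{2.2}$$

Here $c$ may depend on the data. We shall construct explicit representers and show that they lie close to $\mathcal S$. The error term in (2.2) is bounded by a product of two distances, and this is what controls the dependence between $\hat\beta$ and the order statistics.

The following conventions are used throughout. Put

$$z=(\log n)^{1/2},\qquad\delta=z^{-3/2},\qquad\varepsilon=\exp\{-(\log\log n)^2\}.$$

- $A\lesssim B$ means that, for some $C$, $|A|\le(\log n)^CB$ with probability tending to one, simultaneously for all indices involved.
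- $A\prec B$ has the same meaning with $\varepsilon^{-C}$ in place of $(\log n)^C$.
- $A=\tilde o(B)$ means that $A=o_p(B(\log n)^{-C})$ for every $C$.

Terms of the first two kinds are also written $O_\lesssim(B)$ and $O_\prec(B)$. For elements of the Hilbert space, remainders are measured in norm. Each of $A\lesssim\varepsilon^cB$, $A\prec e^{-c\sqrt z}B$ and $A\prec n^{-c}B$ implies $A=\tilde o(B)$.

By Bernstein's inequality, for any polynomially large family of nonrandom coefficient vectors,

$$\sum_kc_k\xi_k\lesssim\Big(\sum_kc_k^2\Big)^{1/2}. \tag{2.3}$$

Thus $(V_j-u_j)-(V_i-u_i)\lesssim|j-i|^{1/2}/n$ for $0\le i,j\le n+1$. Also $1/(nV_1)\lesssim1$ and $1/\{n(1-V_n)\}\lesssim1$. Assumption A then gives

$$ns_k=q(t_k)\{1+\xi_k+O_\lesssim(m_k^{-1/2})\}. \tag{2.4}$$

Outside an event whose probability is smaller than every power of $1/n$, the $U_i$ satisfy the same increment bound as the $V_i$, and $N_k-k\lesssim n^{1/2}$ and $\nabla N_k\lesssim1$. The variables in Section 4 are bounded by powers of $n$, for data in a set of probability tending to one. We therefore ignore this exceptional event when bounding their norms.

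## 3. Construction of representers

Define

$$\hat q_i=\frac{\operatorname{Cov}^*(X^*_{(i)},U_i)}{\operatorname{Var}U_i},\qquad\bar X_i=E^*X^*_{(i)},\qquad\bar e_i=\frac{\bar X_i+\bar X_{i'}}2 .$$

The relative error $n^{-1/4}$ of $\hat q_i$ at central quantiles is familiar from Hall and Martin (1988). We also need its increments, and bounds in the tails.

**LEMMA 3.1.** *Uniformly in $i$,*

$$q(u_i)/\hat q_i-1\lesssim m_i^{-1/4},\qquad\nabla(1/\hat q)_i\lesssim m_i^{-3/4}/q(u_i),$$

$$\bar e_i\lesssim q(u_i)m_i^{1/2}/n,\qquad\nabla\bar e_i\lesssim q(u_i)m_i^{-1/4}/n .$$

PROOF. Let $\sigma_i=m_i^{1/2}/n$, and suppose a nonrandom function $w$ satisfies

$$|w(u)|+\sigma_i|w'(u)|\le C\sigma_i^{-1}e^{-c|u-u_i|/\sigma_i}.$$

With $y=|t_k-u_i|/\sigma_i$, we have $m_i/m_k\le C(1+y)^2$, and Assumption A gives $|q(t_k)/q(u_i)-1|\le Cm_i^{-1/2}(1+y)^C$. Hence (2.3), (2.4) and a Riemann sum approximation yield

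$$\sum_ks_kw(t_k)=q(u_i)\Big\{\int w+O_\lesssim(m_i^{-1/4})\Big\}. \tag{3.1}$$

The condition on $w$ holds for beta densities with positive integer parameters $i+O(1)$ and $i'+O(1)$, and for $\sigma_i$ times their derivatives.

Since $\operatorname{Cov}(1\{U_i>t\},U_i)=v(t)p_i(t)/(n+1)$, (2.1) gives $\hat q_i=\sum_ks_kw_i(t_k)$, where $w_i$ is the Beta$(i+1,i'+1)$ density. In particular $\hat q_i>0$. Moreover, $w_i-w_{i+1}$ is $(n+3)^{-1}$ times the derivative of the Beta$(i+2,i'+1)$ density. By (3.1),

$$\hat q_i/q(u_i)-1\lesssim m_i^{-1/4},\qquad \nabla\hat q_i\lesssim q(u_i)m_i^{-3/4}.$$

The first two assertions follow once we know $q(u_i)/\hat q_i\lesssim1$. This is clear when $m_i$ exceeds a large power of $\log n$. For the other indices, keep only the term $k=\min(i,n-1)$ of $\hat q_i$. Only $(\log n)^C$ exponential variables are involved, so the reciprocal of their minimum is $\lesssim1$.

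Next,

$$|\bar X_i-X_{(i)}|\le\sum_ks_k|P_i(t_k)-1\{k\ge i\}|\lesssim q(u_i)\sigma_i,$$

and $X_{(i)}-Q(u_i)\lesssim q(u_i)\sigma_i$. As $Q(u_i)+Q(u_{i'})=0$, this bounds $\bar e_i$. Finally, $(n+1)(P_i-P_{i+1})$ is the Beta$(i+1,i')$ density, so (3.1) gives $(n+1)\nabla\bar X_i=q(u_i)\{1+O_\lesssim(m_i^{-1/4})\}$. The leading terms cancel in $2\nabla\bar e_i=\nabla\bar X_i-\nabla\bar X_{n-i}$. ∎

Put $\nu=(n+1)(n+2)$. For a vector $g=(g_0,\dots,g_n)$ with zero sum, define

$$L(g)=\nu\sum_{i=0}^ng_i(U_{i+1}-U_i).$$

The uniform spacings have covariances $\{1\{i=j\}-(n+1)^{-1}\}/\nu$. Hence $E^*L(g)=0$ and

$$\langle L(g),L(\tilde g)\rangle=\nu\sum_ig_i\tilde g_i,\qquad\langle L(g),U_i\rangle=\sum_{j<i}g_j. \tag{3.2}$$

**LEMMA 3.2.** *Given $c\in\mathbf R^n$, put $\gamma_i=c_i/\hat q_i$ and $\gamma_0=\gamma_{n+1}=0$. Then $L(\nabla\gamma)$ represents $c$.*

PROOF. Each $E(U_j\mid U_i)$ is affine in $U_i$. By (3.2), therefore, $E^*\{L(\nabla\gamma)\mid U_i\}=\gamma_i(U_i-u_i)/\operatorname{Var}U_i$. Since $X^*_{(i)}$ is a function of $U_i$, we get $\langle L(\nabla\gamma),X^*_{(i)}-X_{(i)}\rangle=\gamma_i\hat q_i$. ∎

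These representers are not of the smallest order. The next lemma supplies the nonlinear part needed to improve them. For a sequence of functions $K_i$, write

$$\mathcal DK_i=K_i'-\lambda_i(K_{i-1}-K_i),\qquad\lambda_i(u)=\frac{n+1-i}{1-u}.$$

**LEMMA 3.3.** *Let $K_0=0$, and let $K_1,\dots,K_n$ be continuously differentiable on $[0,1]$ and vanish at $0$. The vector with entries $-\sum_ks_kK_i(t_k)$ has a representer with squared norm $\sum_i\int(\mathcal DK_i)^2/p_i$, provided this is finite.*

PROOF. The processes

$$M_i(u)=1\{U_i\le u\}-\int_0^u\lambda_i(t)1\{U_{i-1}<t\le U_i\}\,dt$$

are orthogonal martingales with $EM_i(u)^2=P_i(u)$. So $Y=\sum_i\int(\mathcal DK_i/p_i)\,dM_i$ has mean zero and the stated norm, and $E^*YM_i(u)=\int_0^u\mathcal DK_i$.

The last identity says that $\tilde K_i(u)=E^*Y1\{U_i\le u\}$ satisfies $\mathcal D\tilde K_i=\mathcal DK_i$. Also $\tilde K_0=0$ and $\tilde K_i(0)=0$. Uniqueness for linear differential equations gives $\tilde K_i=K_i$, by induction on $i$. Now use (2.1). ∎

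We apply this to kernel smoothers whose half-width is just under $z$ standard deviations of $U_i$. Put

$$h(u)=z\{v(u)/n\}^{1/2},\qquad H_i=nh(t_i),\qquad y_i(u)=(u-u_i)/h(u_i).$$

The *bulk* consists of the indices with $\varepsilon/2\le t_i\le1-\varepsilon/2$. There $q$, $1/q$, $H_in^{-1/2}$ and $n^{1/2}/H_i$ are all $\prec1$.

Call a function $g$, possibly data dependent, *regular* if $g(u)=g(1-u)$, it vanishes outside $[\varepsilon,1-\varepsilon]$, and its supremum norm and Lipschitz constant are $\prec1$. Let $\chi$ be the regular function that equals one on $[2\varepsilon,1-2\varepsilon]$ and is linear on $[\varepsilon,2\varepsilon]$.

Choose smooth even functions $\varphi_-$ and $\varphi_+$ with $j$-th derivatives $O(\delta^{-j})$, as follows. The function $\varphi_-$ decreases from one to zero as $|y|$ crosses $[1-2\delta,1-\delta]$, and $\varphi_+$ does so across $[1+\delta,1+2\delta]$; both are constant elsewhere. Let $\kappa_1$ and $\kappa_2$ be the probability densities proportional to $(1-y^2)\varphi_-(y)$ and $\varphi_-(y)$. Then $\int(\kappa_1')^2\to3/2$.

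For $i$ in the bulk, define $\Phi_i(u)=\int_{-\infty}^{y_i(u)}\kappa_2$ and

$$\rho_i=\frac{\sum_ks_k\kappa_1(y_i(t_k))}{q(u_i)h(u_i)},\qquad\tilde X_i=X_{(1)}+\sum_ks_k\{1-\Phi_i(t_k)\}.$$

**LEMMA 3.4.** *If $g$ is regular, $(g(u_i)\rho_i)$ has a representer of norm $\tilde o(n^{3/4})$. The vector $(\chi(u_i)(\bar X_i-\tilde X_i))$ has a representer of norm $\tilde o(n^{1/4})$.*

PROOF. For $i$ in the bulk, let $W_i=\{u:|y_i(u)|\le1-\delta/2\}$. Since $z^3/(n\varepsilon)^{1/2}\to0$, Stirling's formula shows that on $W_i$

$$p_i\ge cn^{1/2}\exp\{-z^2(1-\delta/2)^2/2\}\ge ce^{\sqrt z/2}.$$

Therefore

$$\sum_i\int_{W_i}\frac1{p_i}\prec n^{1/2}e^{-\sqrt z/2}. \tag{3.3}$$

Let $K_i$ be $\kappa_1(y_i)$ or $\Phi_i$. Then $\mathcal DK_i=0$ outside $W_i$. On $W_i$, we have $K_i'\prec n^{1/2}$ and

$$y_{i-1}-y_i=\frac1{(n+1)h(u_i)}+O_\prec(n^{-1}),\qquad\lambda_i=(n+1)\{1+O_\prec(n^{-1/2})\}.$$

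Taylor's formula gives $K_{i-1}-K_i=K_i'/(n+1)+O_\prec(n^{-1})$, so $\mathcal DK_i\prec1$. The same conclusions hold for $K_i=P_i-\Phi_i$, because $\mathcal DP_i=0$.

For constants $\gamma_i$,

$$\mathcal D(\gamma K)_i=\gamma_{i-1}\mathcal DK_i+(\gamma_i-\gamma_{i-1})(K_i'+\lambda_iK_i). \tag{3.4}$$

For the first assertion, take $K_i=\kappa_1(y_i)$ and $\gamma_i=-g(u_i)/\{q(u_i)h(u_i)\}$. Then (3.4) is $\prec n^{1/2}$ on $W_i$ and zero elsewhere. Apply Lemma 3.3 and (3.3).

For the second, take $K_i=P_i-\Phi_i$ and $\gamma_i=\chi(u_i)$. Then (3.4) is $\prec1$ on $W_i$. Outside $W_i$ we have $K_i'=p_i$, and

$$\lambda_i|K_i|/p_i=|K_i|/(P_{i-1}-P_i)$$

is the ratio of a Binomial$(n,u)$ tail to the point probability at its edge. Comparison with a geometric series shows that this ratio is $\prec n^{1/2}$. Thus (3.4) is $\prec n^{-1/2}p_i$ outside $W_i$, which contributes $O_\prec(1)$ to the squared norm. Again Lemma 3.3 and (3.3) apply. ∎

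For $i$ in the bulk, define

$$a_i=\frac1{q(t_i)H_i^2}\sum_k\xi_k^+\kappa_1'\Big(\frac{k-i}{H_i}\Big),\qquad b_i=\frac1{nH_i}\sum_k\xi_k^-\kappa_2\Big(\frac{k-i}{H_i}\Big). \tag{3.5}$$

By (2.3), $a_i\prec n^{-3/4}$ and $b_i\prec n^{-5/4}$. Both change sign under $i\mapsto n-i$. So for regular $g$, the vectors $ga=(g(t_i)a_i)$ and $gb=(g(t_i)b_i)$ have zero sum.

Let $\mathbb U_n$ be the empirical process of the uniform variables $F(X_j)$, and put

$$\mathbb G_n(u)=-q(u)\{\mathbb U_n(u)+\mathbb U_n(1-u)\}/2 .$$

**PROPOSITION 3.1.**

(i) *If $g$ is regular, $(g(u_i))$ has a representer $L(ga)+\tilde o(n^{3/4})$.*

(ii) *If $g$ is a fixed Lipschitz function with $g(u)=g(1-u)$, then $(g(u_i))$ has a representer $L(\chi ga)+\tilde o(n^{3/4})$.*

(iii) *There is a regular $\psi$ with $\sup|\psi-\chi\mathbb G_n|=o_p(1)$ such that $(\bar X_i-n^{-1/2}\psi(u_i))$ has a representer $L(\chi b)+\tilde o(n^{1/4})$.*

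PROOF. (i) By Lemma 3.4, it suffices to represent $c_i=g(u_i)\{1-(\rho_i+\rho_{i'})/2\}$. In the bulk, (2.3) and (2.4) give $\rho_i-1\prec n^{-1/4}$. Also

$$\kappa_1(y_{i+1}(t_k))-\kappa_1(y_i(t_k))=-H_i^{-1}\kappa_1'((k-i)/H_i)+O_\prec(n^{-1}),$$

and only $O_\prec(n^{1/2})$ values of $k$ contribute. Since $\kappa_1'$ is odd, (2.4) gives

$$\nabla\rho_i=-H_i^{-2}\sum_k\xi_k\kappa_1'((k-i)/H_i)+O_\prec(n^{-1}).$$

By Lemma 3.1, $\nabla(c/\hat q)_i=g(t_i)a_i+O_\prec(n^{-1})$. Lemma 3.2 and (3.2) now give a representer $L(ga)+O_\prec(n^{1/2})$ of $c$.

(ii) Apply (i) to $\chi g$ and Lemma 3.2 to $(1-\chi)g$. By Lemma 3.1 and Assumption A, the second representer has squared norm

$$\lesssim n^2\sum_{m\le3\varepsilon n}(m/n)^{2\alpha}m^{-3/2}\le Cn^{3/2}\varepsilon^{2\alpha-1/2}=\tilde o(n^{3/2}).$$

(iii) In the same way, $((1-\chi(u_i))\bar e_i)$ has a representer with squared norm $\lesssim\sum_{m\le3\varepsilon n}m^{-1/2}=\tilde o(n^{1/2})$. Put $\tilde e_i=(\tilde X_i+\tilde X_{i'})/2$. In view of Lemma 3.4, it remains to choose $\psi$ and represent

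$$c_i=\chi(u_i)\tilde e_i-n^{-1/2}\psi(u_i).$$

The variable $\tilde e_i$ is a weighted average of $(X_{(j)}+X_{(j')})/2$ over $|j-i|\prec n^{1/2}$. By Kiefer (1970), $n^{1/2}(V_i-u_i)+\mathbb U_n(u_i)\lesssim n^{-1/4}$. Together with the increment bound for the $V_i$, this gives $n^{1/2}\tilde e_i=\mathbb G_n(u_i)+O_\prec(n^{-1/4})$ in the bulk.

Let $\psi$ be $\chi$ times the linear interpolant of $\mathbb G_n$ on a symmetric, equally spaced grid with mesh of order $\varepsilon^{C_0}$, where $C_0$ is a large constant. Then $\psi$ is regular. The oscillation of $\mathbb U_n$ over a grid cell is $\lesssim\varepsilon^{C_0/2}$. Hence $\sup|\psi-\chi\mathbb G_n|$ and $n^{1/2}\max|c_i|$ are at most $\varepsilon^{C_0/2-C}$ with probability tending to one, where $C$ does not depend on $C_0$. By Lemma 3.1, we can fix $C_0$ so large that this bound tends to zero and $c_{i+1}\nabla(1/\hat q)_i\lesssim\varepsilon n^{-5/4}$.

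As in (i),

$$\nabla\tilde X_i=\frac{q(t_i)}n\Big\{1+\frac1{H_i}\sum_k\xi_k\kappa_2\Big(\frac{k-i}{H_i}\Big)\Big\}+O_\prec(n^{-3/2}).$$

So $\nabla c_i=\chi(t_i)q(t_i)b_i+O_\prec(n^{-3/2})$, and $\nabla(c/\hat q)_i=\chi(t_i)b_i+\tilde o(n^{-5/4})$ uniformly in $i$. Apply Lemma 3.2 and (3.2). ∎

Put $\tau^2=\frac34Dn^{3/2}z^{-3}$.

**LEMMA 3.5.** *For regular $g$ and $\tilde g$,*

$$\tau^{-2}\langle L(ga),L(\tilde ga)\rangle=\{1+o(1)\}\int g\tilde gJ+o_p(1).$$

*Moreover, $\|L(\chi b)\|=O_p(n^{1/4})$ and $\langle L(\chi a),L(\chi b)\rangle=\tilde o(n)$.*

PROOF. Except for $O_\prec(n^{1/2})$ indices near $n/2$,

$$Ea_i^2=\frac{\int(\kappa_1')^2+O_\prec(n^{-1/2})}{2q(t_i)^2H_i^3}.$$

Throughout the bulk, $Ea_i^4\prec n^{-3}$, $Eb_i^4\prec n^{-5}$ and $Eb_i^2\le C/(n^2H_i)$. Also $Ea_ib_i=0$, because $E\xi_k^+\xi_l^-=0$ for all $k$ and $l$. By (3.2), these moments give the bound on $\|L(\chi b)\|$ and the stated main terms.

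For the fluctuations, it suffices by symmetry to consider $i\le n/2$. There the pairs $(a_i,b_i)$ are $m$-dependent with $m\prec n^{1/2}$. Apply Doob's inequality on each residue class modulo $m$. It shows that all partial sums of $a_i^2-Ea_i^2$ are $\prec n^{-3/4}$, and all partial sums of $a_ib_i$ are $\prec n^{-5/4}$. Summation by parts, which permits $g$ and $\tilde g$ to depend on the data, bounds the two fluctuations by $O_\prec(n^{5/4})$ and $O_\prec(n^{3/4})$. ∎

## 4. Approximation by L-statistics

We now show that $L(\chi a)$ and $L(\chi b)$ are close to $\mathcal S$. Write $Y\equiv Y'$ if $\operatorname{dist}(Y-Y',\mathcal S)=\tilde o(n^{-3/4})$.

**LEMMA 4.1.** *Let $G_0,\dots,G_n$ depend on the data, with $G_{n-i}=-G_i$. Suppose that $\nabla G$ vanishes outside the bulk, that $\nabla G_i\prec n^{-3/4}$, and that $G_i-G_j\prec n^{-1/4}$ for $|i-j|\le n^{3/4}$. Then*

$$\frac1n\sum_{k=1}^{n-1}(1+\xi_k)(G_{N_k}-G_k)\equiv0. \tag{4.1}$$

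PROOF. Put $w_i=G_{i-1}-G_i$ and $V_i^*=V_{\lceil nU_i\rceil}$. The left side of (4.1) equals $(S/n)\sum w_i(V_i^*-V_i)$, and $S/n\to1$ in probability. The vector $\beta_i=w_i/q(u_i)$ is symmetric, and

$$Z_\beta=\sum_iw_i(V_i^*-V_i)+\sum_iw_ir_i,\qquad r_i=\int_{V_i}^{V_i^*}\Big\{\frac{q(u)}{q(u_i)}-1\Big\}du\prec n^{-1}.$$

It suffices to prove $\sum w_ir_i\prec n^{-7/8}$.

Divide the bulk into blocks of length about $n^{3/4}$. The blocks within $n^{3/4}$ of $n/2$ contribute $O_\prec(n^{-1})$. On any other block,

$$r_i=\frac{q'(u_i)}{2q(u_i)}\{(V_i^*-u_i)^2-(V_i-u_i)^2\}+O_\prec(n^{-3/2}).$$

Both $V_i^*-u_i$ and $V_i-u_i$ are $\prec n^{-1/2}$ and vary by $O_\prec(n^{-5/8})$ over the block. So $r_i$ varies by $O_\prec(n^{-9/8})$.

Replacing $r_i$ by its first value in each block therefore changes the total by $O_\prec(n\cdot n^{-3/4}n^{-9/8})=O_\prec(n^{-7/8})$. The sum of $w_i$ over a block is $\prec n^{-1/4}$, so what remains is $O_\prec(n^{-1})$. ∎

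The next lemma contains the mechanism of the overfitting. If the weights are correlated with nearby spacings, the products $\xi_k^2$ in (4.1) create a systematic term, and that term can be prescribed almost at will.

Let $\omega$ be a nonrandom function which is regular except that it need not be symmetric. Let $\ell$ be nonrandom and supported in $[-2,2]$, with $\ell,\ell',\ell''\prec1$. Define

$$A(i,j)=n^{-1/2}\omega(t_i)\,\ell\Big(\frac{j-i}{H_i}\Big),\quad B(i,j)=\frac{A(i,j)-A(n-i,j)}2,\quad G_i=\sum_jB(i,j)\xi_j .$$

For a sequence $x=(x_1,\dots,x_{n-1})$ in $\{0,\dots,n\}$, put

$$\mathcal N(x)=\frac1n\sum_{k,j}(\xi_k\xi_j-1\{k=j\})\{B(x_k,j)-B(k,j)\}.$$

**LEMMA 4.2.** *With this notation,*

$$\frac{L(G)}\nu+\frac1{2n^{3/2}}\sum_k\omega(t_k)\Big\{\ell\Big(\frac{k-N_k}{H_k}\Big)-\ell(0)\Big\}+\mathcal N(N)\equiv0. \tag{4.2}$$

*The first and last terms have norms $\prec n^{-3/4}$. For nonrandom $x$ and $y$ with $x_k-k\lesssim n^{1/2}$ and $y_k-k\lesssim n^{1/2}$,*

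$$E\{\mathcal N(x)-\mathcal N(y)\}^2\le\frac{C\|\ell'\|_1^2}{n^3}\sum_k\{\omega(t_k)^2+\omega(1-t_k)^2\}|x_k-y_k|+O_\prec(n^{-5/2}). \tag{4.3}$$

PROOF. By (2.3), $G_i\prec n^{-1/4}$, $\nabla G_i\prec n^{-3/4}$ and $\nabla^2G_i\prec n^{-5/4}$. Thus Lemma 4.1 applies, and $\|L(G)\|/\nu\prec n^{-3/4}$.

Put $w_i=G_{i-1}-G_i$. Since $\sum w_i=\sum G_k=0$,

$$\frac1n\sum_k(G_{N_k}-G_k)=\frac{L(G)}\nu+\frac1n\sum_iw_i(\lceil nU_i\rceil-nU_i).$$

In the last term, replace $w_i$ by its value at the smallest index $j$ with $\lceil nU_j\rceil=\lceil nU_i\rceil$. The error is $O_\prec(n^{-5/4})$. Given $N$, the unordered points in each cell $(t_{k-1},t_k]$ are independent and uniform. The modified term therefore has conditional mean and standard deviation $\prec n^{-5/4}$.

The rest of the left side of (4.1) is

$$\frac1n\sum_k\xi_k(G_{N_k}-G_k)=\frac1n\sum_k\{B(N_k,k)-B(k,k)\}+\mathcal N(N).$$

For $x_k-k\lesssim n^{1/2}$, we have

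$$A(x_k,j)=n^{-1/2}\omega(t_k)\ell((j-x_k)/H_k)+O_\prec(n^{-1}), \tag{4.4}$$

and the error vanishes for all but $O_\prec(n^{1/2})$ values of $j$. The reflected terms $A(n-N_k,k)$ and $A(n-k,k)$ vanish unless $|k-n/2|\prec n^{1/2}$, so they contribute $O_\prec(n^{-1})$. This proves (4.2).

The variance of a quadratic form in the $\xi_k$ is at most $C$ times the sum of its squared coefficients. Also

$$\sum_j\Big\{\ell\Big(\frac{j-x_k}{H_k}\Big)-\ell\Big(\frac{j-y_k}{H_k}\Big)\Big\}^2\le\|\ell'\|_1^2\,|x_k-y_k| .$$

With (4.4), this proves (4.3). To bound $\|\mathcal N(N)\|$, apply (4.3) conditionally on $N$, with $x=N$ and $y_k=k$. Then use $E|N_k-k|\le\{nv(t_k)\}^{1/2}$ and Markov's inequality. ∎

Put $\mathbb B_n(t)=n^{-1/2}(N_{\lfloor nt\rfloor}-\lfloor nt\rfloor)$. This process converges weakly to a Brownian bridge. The next lemma shows that $\mathcal S$ nearly contains even highly nonlinear functions of it.

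**LEMMA 4.3.** *Fix $t\in(0,1)$ and a bounded interval $\Delta$ whose closure does not contain zero. Then $\operatorname{dist}(1\{\mathbb B_n(t)\in\Delta\},\mathcal S)\to0$ in probability.*

PROOF. Let $\eta>0$. By the weak convergence, for large $n$ the indicator is within $\eta$ in norm of

$$\frac1n\sum_k\omega(t_k)\,\zeta\Big(\frac{N_k-k}{\{nv(t_k)\}^{1/2}}\Big).$$

Here $\omega$ is a fixed Lipschitz probability density concentrated near $t$, and $\zeta$ is a fixed smooth function with compact support and $\zeta(0)=0$. Apply Lemma 4.2 with $\ell(y)=\zeta(-zy)$, and multiply (4.2) by $2n^{1/2}$. This shows that the displayed variable is within $O_\prec(n^{-1/4})$ of $\mathcal S$. ∎

**PROPOSITION 4.1.** *We have*

$$\operatorname{dist}(L(\chi a),\mathcal S)=O_p(n^{3/4}z^{-2}),\qquad\operatorname{dist}(L(\chi b),\mathcal S)=o_p(n^{1/4}z^{-1}).$$

PROOF. Define $a^\circ$ and $b^\circ$ as in (3.5), with $\ell_1(y)=-\frac32y\varphi_+(y)$ in place of $\kappa_1'$ and $\ell_2=\frac12\varphi_+$ in place of $\kappa_2$. Each change of kernel is bounded, is $O(\delta)$ for $|y|\le1-2\delta$, and vanishes for $|y|\ge1+2\delta$. By (3.2),

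$$E\|L(\chi a)-L(\chi a^\circ)\|^2\le C\delta n^{3/2}z^{-3},\qquad E\|L(\chi b)-L(\chi b^\circ)\|^2\le C\delta n^{1/2}z^{-1}.$$

Since $\delta z\to0$, it suffices to treat $a^\circ$ and $b^\circ$. Note that $\|\ell_1'\|_1$ and $\|\ell_2'\|_1$ are bounded. In the bulk, Bernstein's inequality gives

$$P\{|N_k-k|>(1+\delta)H_k\}\le Cn^{-1/2}e^{-\sqrt z}. \tag{4.5}$$

Hence replacing $\varphi_+$ by one in the middle term of (4.2) changes that term by $\tilde o(n^{-3/4})$.

First take $\ell=\ell_1$ and $\omega=\chi/(z^2qv)$, so that $G=n^{1/2}\chi a^\circ$. The middle term of (4.2) becomes

$$n^{-2}\sum_kg(t_k)(N_k-k),\qquad g=\frac{3\omega}{4zv^{1/2}}=\frac{3D}{4z^3}\,\chi J. \tag{4.6}$$

This variable is $\equiv0$. To see this, apply Lemma 4.1 to $G_i^0=\int_{1/2}^{t_i}g$. We have $G^0_{N_k}-G^0_k=g(t_k)(N_k-k)/n+O_\prec(n^{-1})$, and $n^{-2}\sum_k\xi_kg(t_k)(N_k-k)$ has second moment $\prec n^{-2}$.

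Thus $L(G)/\nu\equiv-\mathcal N(N)$. Since $\int\omega^2v^{1/2}\le Dz^{-4}$, (4.3) gives $\|\mathcal N(N)\|=O_p(n^{-3/4}z^{-2})$. Multiplying by $\nu n^{-1/2}$ proves the first assertion.

Next take $\ell=\ell_2$ and $\omega=\chi/(zv^{1/2})$, so that $G=n\chi b^\circ$. The middle term of (4.2) now becomes zero, and again $L(G)/\nu\equiv-\mathcal N(N)$. Put $\mathcal M=n^{3/4}z\mathcal N$. We must show that $\operatorname{dist}(\mathcal M(N),\mathcal S)=o_p(1)$. By (4.3),

$$E\{\mathcal M(x)-\mathcal M(y)\}^2\le\frac Cn\sum_k\frac{|x_k-y_k|}{n^{1/2}v(t_k)}+o(1). \tag{4.7}$$

We discretize $N$. Partition $[\eta,1-\eta]$ into finitely many intervals with left endpoints $t^{(r)}$. Let $\pi$ be a step function with bounded support, vanishing near zero, which takes its nonzero values on finitely many intervals $\Delta_l$. Put

$$y_k=k+\lfloor n^{1/2}\pi(\mathbb B_n(t^{(r)}))\rfloor$$

when $t_k$ is in the $r$-th interval, and $y_k=k$ when $t_k\notin[\eta,1-\eta]$.

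Take $x=N$ in (4.7) and average over $N$. The indices with $t_k\notin[\eta,1-\eta]$ contribute $O(\eta^{1/2})$. For fixed $\eta$, the upper limit of the remaining contribution can be made arbitrarily small by refining the partition and taking $\pi$ close to the identity on a long interval. By Markov's inequality, it therefore suffices to prove $\operatorname{dist}(\mathcal M(y),\mathcal S)=o_p(1)$ for each fixed discretization.

The $k$-th summand of $\mathcal N(y)$ depends on $y$ only through $y_k$, and it vanishes when $y_k=k$. Hence

$$\mathcal M(y)=\sum_{r,l}\mathcal M(y^{r,l})\,1\{\mathbb B_n(t^{(r)})\in\Delta_l\}$$

for certain nonrandom sequences $y^{r,l}$. The coefficients depend only on the data, and they are $O_p(1)$ by (4.7). Lemma 4.3 completes the proof. ∎

PROOF OF THEOREM 2.1. Existence and uniqueness were shown in Section 2.

(i) Take $Y_1=L(\chi a)+\tilde o(n^{3/4})$ from Proposition 3.1(ii). By Lemma 3.5 and Proposition 4.1,

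$$\|Y_1\|^2=\tau^2\{1+o_p(1)\},\qquad\|Y_1-\Pi Y_1\|=O_p(n^{3/4}z^{-2})=o_p(\tau).$$

So $\|\Pi Y_1\|^2/\tau^2\to1$ in probability, and (i) follows from (2.2).

(ii) Since $\hat\beta$ and $J$ are symmetric, we may assume $g(u)=g(1-u)$. Let $Y$ be the representer in Proposition 3.1(ii). Lemma 3.5 gives $\|Y\|=O_p(\tau)$ and $\tau^{-2}\langle Y,Y_1\rangle\to\int gJ$ in probability. Apply (2.2).

(iii) By (i),

$$\Big|\hat T_n-\sum_i\hat\beta_i\bar X_i\Big|=|E^*Z_{\hat\beta}|\le\hat R_n(\hat\beta)^{1/2}=o_p(n^{-1/2}).$$

Let $\psi$ and $Y_2=L(\chi b)+\tilde o(n^{1/4})$ be given by Proposition 3.1(iii). Lemma 3.5 gives $\langle Y_2,Y_1\rangle=\tilde o(n)$, and Proposition 4.1 gives

$$\|Y_2-\Pi Y_2\|\,\|Y_1-\Pi Y_1\|=o_p(nz^{-3})=o_p(n^{-1/2}\tau^2).$$

By (2.2), therefore,

$$n^{1/2}\hat T_n=\sum_i\hat\beta_i\psi(u_i)+o_p(1).$$

Now $E\mathbb G_n(u)^2\le q(u)^2v(u)$ and $\int q^2vJ=D^{-1}\int v^{-1/2}<\infty$. Hence $\int\psi^2J=O_p(1)$. The argument of (ii), with the representer of Proposition 3.1(i), then gives

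$$\sum_i\hat\beta_i\psi(u_i)=\int\psi\chi J+o_p(1)=\int\chi^2\mathbb G_nJ+o_p(1).$$

The factor $\chi^2$ may be removed because $\int qJv^{1/2}<\infty$. Finally,

$$\int\mathbb G_nJ=-\int qJ\,\mathbb U_n=n^{-1/2}\sum_j\phi\{F(X_j)\}.$$

The summands have mean zero and variance $\sigma_*^2$. ∎

*Technical Remarks.*

1. The logarithm in Theorem 2.1(i) comes from a sharp threshold. Windows slightly narrower than $(\log n)^{1/2}$ standard deviations have negligible cost in (3.3). Slightly wider windows contain the resample with high enough probability in (4.5). The constant $3/4$ in $\tau^2$ is half of $\int(\kappa')^2$ for the kernel $\kappa$ of Epanechnikov (1969).

2. Suppose a confidence interval is formed from fixed quantiles of the bootstrap law of $Z_{\hat\beta}$, with $\hat\beta$ held fixed. By Chebyshev's inequality and Theorem 2.1(i), both endpoints are within $o_p(n^{-1/2})$ of $\hat T_n$. By Theorem 2.1(iii), its coverage probability tends to zero. We do not determine whether the double bootstrap, which chooses new weights in each resample, is valid here.

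3. The theorem concerns the exact bootstrap criterion (1.1). It does not cover other loss functions or Monte Carlo approximations. Some relative errors in the proof decrease only logarithmically, and no claim is made about accuracy at moderate sample sizes.

## 5. Applications and examples

Since $J$ does not solve the problem that the bootstrap was asked to solve, its quality has to be examined separately. Recall that the estimator of Hodges and Lehmann (1963) has asymptotic variance $\sigma^2_{HL}=1/\{12(\int f^2)^2\}$. Its efficiency relative to the mean can be as low as 0.864 (Hodges and Lehmann (1956)).

**THEOREM 5.1.** *Let $F$ satisfy Assumption* A, *and let $\sigma^2\le\infty$ be its variance.*

(i) *$\sigma^2/\sigma_*^2>0.98$ and $\sigma^2_{HL}/\sigma_*^2>0.94$.*

(ii) *Up to scale, there is exactly one such $F$ for which $\sigma_*^2$ is the reciprocal of the Fisher information.*

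PROOF. (i) Put $I=1/q$, and let $\mathcal K$ be the positive semidefinite operator on $L^2(0,1/2)$ with kernel $\min(s,t)\{v(s)v(t)\}^{-3/4}$. It has finite trace; let $\mu$ be its largest eigenvalue. The function $e=Iv^{-3/4}$ has squared norm $D/2$ in this space, so

$$\sigma_*^2=\frac2{D^2}\int_0^{1/2}e\,\mathcal Ke\le\frac\mu D. \tag{5.1}$$

To bound $\mu$, substitute $x=\{s/(1-s)\}^{1/2}$ in

$$\mu^3\le\operatorname{tr}\mathcal K^3=6\iiint_{0<r<s<t<1/2}\frac{r^2s\,dr\,ds\,dt}{\{v(r)v(s)v(t)\}^{3/2}}=48\int_0^1(x-\arctan x)\frac{1-x^2}x\,dx .$$

The right side equals $8+12\pi-48\,\mathrm G=1.7327\ldots$, where $\mathrm G$ is Catalan's constant. Thus $\mu<1.2012$.

By the Cauchy–Schwarz inequality,

$$\Big(\int f^2\Big)^2=\Big(\int_0^1I\Big)^2\le D\int_0^1v^{3/2}=\frac{3\pi D}{128}.$$

Hence $\sigma^2_{HL}/\sigma_*^2\ge32/(9\pi\mu)>0.94$.

For the mean, assume $\sigma<\infty$ and put $y=v^{17/20}$. Integration by parts gives $\int qy=-\int Qy'\le\sigma\|y'\|_2$. Hölder's inequality gives $(\int y^{2/3}v^{-1/2})^3\le(\int qy)^2D$. With $\mathrm B$ the beta function, it follows that

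$$\sigma^2D\ge\frac{960\,\mathrm B(16/15,16/15)^3}{289\,\mathrm B(7/10,7/10)}>1.1778 .$$

By (5.1), $\sigma^2/\sigma_*^2>1.1778/1.2012>0.98$.

(ii) The Fisher information is $\int(I')^2$. Since $\sigma_*^2>0$, we may assume that it is finite. Then $I(u)=o(u^{1/2})$ and $\phi(u)=o(u^{-1/2})$ at zero, so

$$1=\int\phi'I=-\int\phi I'\le\sigma_*\|I'\|_2 .$$

Equality holds if and only if $-I'$ is a positive multiple of $\phi$. Since $I(0+)=0$, this means that, for some $\lambda>0$,

$$I(u)=\lambda\int_0^{1/2}\min(u,t)I(t)v(t)^{-3/2}\,dt,\qquad0<u\le1/2. \tag{5.2}$$

Equivalently, $e$ is a positive eigenfunction of $\mathcal K$. A compact symmetric operator with positive kernel has exactly one such eigenfunction up to a constant factor, and multiplying $I$ by a constant rescales $F$.

It remains to check that this solution satisfies Assumption A. By (5.2), $I$ is increasing and concave on $(0,1/2)$, so $0\le uI'\le I$. Also $I''=-\lambda Iv^{-3/2}$. These facts give the bounds on $q'$ and $q''$. The Cauchy–Schwarz inequality in (5.2) gives $I(u)\le Cu^{3/4}$. This is the tail condition, and it also makes $I'$ bounded, so the information is finite. ∎

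*Example 1. Normal errors.* The influence function has derivative proportional to $f^2/\{F(1-F)\}^{3/2}$, which is nearly constant over the central part of the distribution. Numerical integration gives an efficiency of roughly 0.995. The Hodges–Lehmann estimator has efficiency $3/\pi\approx0.955$.

*Example 2. Logistic errors.* Here $J(u)=(8/\pi)\{u(1-u)\}^{1/2}$, whereas the optimal weight function is $6u(1-u)$. The function $\phi$ is proportional to $\arcsin(2u-1)$, and the efficiency is

$$\frac{3\pi^2}{16(\pi^2-8)}\approx0.990 .$$

*Example 3. Double exponential errors.* For $u\le1/2$, $\phi(u)$ is proportional to $\{u/(1-u)\}^{1/2}-1$, and the efficiency is

$$\frac{(2-\pi/2)^2}{2-\pi+2\log2}\approx0.753 .$$

Offered only the mean and the median, as in Example 1 of Léger and Romano (1990), the bootstrap picks the median with probability tending to one and is fully efficient. Offering it every symmetric L-estimator, the median among them, costs about a quarter of that efficiency.

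*Example 4. Cauchy errors.* Here $J(u)$ is proportional to $\sin^4(\pi u)/\{u(1-u)\}^{3/2}$. The estimator is asymptotically normal at rate $n^{1/2}$, although nothing is trimmed and the criterion is squared error.
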